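# Newton's method under the center γ₀-condition: a criterion in Banach spaces that is sharp to every order as γ/γ₀ → 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in arbitrary Banach spaces under a γ-Lipschitz condition and a center γ₀-condition. If β bounds the first Newton step, a solution can be guaranteed only up to $\gamma_0\beta=3-2\sqrt2$. When $\gamma=(1+\varepsilon)\gamma_0$, the convergence theorems of Wang and of Argyros and Khattri need a margin of order $\varepsilon$ below this threshold. We prove that, for all sufficiently small $\varepsilon$, the margin $\varepsilon^{c\ln\ln(1/\varepsilon)}$ suffices. This is eventually smaller than every power of $\varepsilon$. The constants are absolute but are not computed, and the error bounds do not involve γ. A numerical example illustrates the comparison with the earlier criteria.

**Mathematics Subject Classification (2020):** 65J15, 47J25, 49M15.

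**Keywords:** Newton's method, Banach space, semi-local convergence, γ-condition, center-Lipschitz condition, Smale's α-theory.

## 1. Introduction

Throughout, $\mathbf X$ and $\mathbf Y$ are real or complex Banach spaces, and $U(x,r)$, $\overline U(x,r)$ denote open and closed balls. We seek a solution $x^\star$ of

$$F(x)=0,\tag{1.1}$$

where $F$ is a Fréchet-differentiable operator from a ball of $\mathbf X$ into $\mathbf Y$, by Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x).\tag{1.2}$$

A semi-local theorem deduces the convergence of (1.2) from data near $x_0$. The classical examples are due to Kantorovich [9], Smale [12] and Wang [13]. We use the hypotheses of Argyros and Khattri [4]. Given $\beta>0$ and $0<\gamma_0\le\gamma$, set

$$\alpha^\star=3-2\sqrt2,\qquad r_0=\Big(1-\frac1{\sqrt2}\Big)\frac1{\gamma_0},\qquad \bar r=\min\Big\{r_0,\frac1\gamma\Big\},\qquad \ell(r)=\frac{2\gamma}{(1-\gamma r)^3}.$$

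We assume that $F$ is differentiable on $U(x_0,r_0)$, that $F'(x_0)$ has a bounded inverse, and that

$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\tag{1.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1\quad\text{for }x\in U(x_0,r_0),\tag{1.4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell(r)\|x-y\|\quad\text{for }x,y\in\overline U(x_0,r),\ 0<r<\bar r.\tag{1.5}$$

Existence depends only on (1.3) and the center condition (1.4), see [13]. If $\gamma_0\beta<\alpha^\star$, there is a solution in $\overline U(x_0,\rho)$, where

$$\rho=\frac{1+\gamma_0\beta-\sqrt{(1+\gamma_0\beta)^2-8\gamma_0\beta}}{4\gamma_0}.\tag{1.6}$$

If $\gamma_0\beta>\alpha^\star$, there may be no solution. Wang's convergence criterion [13], however, is $\gamma\beta\le\alpha^\star$, with the larger constant. The papers [1, 4, 10] weaken it by using $\gamma_0$ to estimate the inverses of the derivative. Put

$$g(t)=2-\frac1{(1-\gamma_0t)^2},\qquad \Gamma(r,t)=\frac{\gamma}{(1-\gamma r)^2(1-\gamma t)},$$

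$$s_0=0,\quad s_1=\beta,\quad s_2=\beta+\frac{\gamma_0\beta^2}{g(\beta)(1-\gamma_0\beta)},\quad s_{n+2}=s_{n+1}+\frac{\Gamma(s_n,s_{n+1})(s_{n+1}-s_n)^2}{g(s_{n+1})}\quad(n\ge1).$$

**Theorem 1.1.** [4, Theorem 2.9] *Assume (1.3)–(1.5), and assume that*

$$\{s_n\}\ \text{increases to a limit } s^\star<\bar r.\tag{1.7}$$

*Then $\{x_n\}$ is well defined and converges to the only solution of (1.1) in $\overline U(x_0,s^\star)$. Moreover, $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ and $\|x_n-x^\star\|\le s^\star-s_n$.*

In [4], condition (1.7) is obtained from the scalar hypotheses of Lemma 2.8 of that paper.

We ask how nearly $\gamma_0$ can replace $\gamma$ in Wang's criterion. Let $\gamma=(1+\varepsilon)\gamma_0$. Every criterion that implies (1.7) needs a margin $\alpha^\star-\gamma_0\beta$ of order at least $\varepsilon$ (Proposition 2.11). In the Kantorovich setting, the criterion of Argyros and Hilout [3] also loses a first-order term. Restricted domains [2] reduce the Lipschitz constant to which such criteria are applied. Criteria using only a center condition [5, 8] stay a fixed distance below the existence threshold.

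Our main result, Theorem 2.9, states that for sufficiently small $\varepsilon$ condition (1.7) can be replaced by

$$\gamma_0\beta\le3-2\sqrt2-\varepsilon^{\,c\ln\ln(1/\varepsilon)},\tag{1.8}$$

where $c>0$ is absolute. No geometric assumption on the spaces and no further smoothness are needed. The result is asymptotic, since we do not compute $c$ or the admissible range of $\varepsilon$. For an arbitrary ratio $\gamma/\gamma_0$ we add an elementary computable test that contains Theorem 1.1 (Proposition 2.12).

A step-by-step estimate multiplies the effect of $\varepsilon$ by a fixed factor at each iteration. We avoid this by comparing the Newton sequence with other Newton sequences, started later from points that the center condition alone provides. Our sets $K_\eta(u)$ are relaxed versions of the regions of Ferreira and Svaiter [7]. The comparison was suggested by the monotone Newton theory [11, Section 13.3] and by the description of Newton iterates through trees in [6]. No result from these sources is used.

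Section 2 contains the convergence analysis, and Section 3 contains the example.

## 2. Semi-local convergence analysis of Newton's method

We begin with auxiliary results in a setting without parameters.

**Definition 2.1.** Let $\mu:\mathbf X\to[0,\infty)$ be 1-Lipschitz, and suppose that $U=\{\mu>0\}$ is convex. A differentiable operator $F:U\to\mathbf X$ is *normalized* if, for all $x,y\in U$,

- (P1) $\|F'(x)-F'(y)\|\le\|x-y\|$;
- (P2) $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/\mu(x)$;
- (P3) $(\mu(x)+\mu(y))\|x-y\|\le2\|F(x)-F(y)\|$.

In Lemmas 2.2–2.6 the operator $F$ is normalized. For $x,z\in U$ and $w\in\mathbf X$ define

$$B(z,w)=F(z)+F'(z)(w-z),\qquad \Psi_x(z,w)=w-F'(x)^{-1}B(z,w).$$

By (P1), $\|F(w)-B(z,w)\|\le\frac12\|w-z\|^2$ when $w\in U$. Also,

$$\Psi_x(x,w)=N(x),\qquad \Psi_x(z,N(z))=N(z).\tag{2.1}$$

**Lemma 2.2.** *For $x,z,z'\in U$ and $w,w'\in\mathbf X$,*

$$2\|B(z,w)-B(z',w)\|\le\|z-z'\|\,(\|w-z\|+\|w-z'\|),\tag{2.2}$$

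$$2\mu(x)\|\Psi_x(z',w')-\Psi_x(z,w)\|\le\|z'-z\|\big(2\|z-w\|+\|z'-z\|\big)+2\|x-z'\|\,\|w'-w\|.\tag{2.3}$$

*Proof.* The difference $B(z,w)-B(z',w)$ equals $(F'(z)-F'(z'))(w-z)+F(z)-B(z',z)$. Its norm is therefore at most $\|z-z'\|\|w-z\|+\frac12\|z-z'\|^2$. Apply this to the pieces of a partition of $[z,z']$ and let the mesh tend to zero. The resulting bound is $\|z-z'\|\int_0^1\|w-z-s(z'-z)\|\,ds$, and convexity of the norm gives (2.2).

Estimate (2.3) follows from (2.2), (P1), (P2) and the identity

$$\Psi_x(z',w')-\Psi_x(z,w)=F'(x)^{-1}\big[B(z,w)-B(z',w)+(F'(x)-F'(z'))(w'-w)\big].\qquad\square$$

For $u>0$ and $\eta\ge0$ let

$$K_\eta(u)=\Big\{x\in U:\ \mu(x)\ge\frac u{1+\eta},\ \ \|F(x)\|\le(1+\eta)\frac{u^2}2\Big\}.$$

These points behave like the point $t=u$ for the equation $t^2/2=0$, whose Newton map is $t\mapsto t/2$.

**Lemma 2.3.** *Let $x\in K_\eta(u)$.*

*(a) We have $\|N(x)-x\|\le(1+\eta)^2u/2$. If $\eta\le1/20$, then $N(x)\in K_{5\eta}(u/2)$.*

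*(b) If $y\in K_\eta(qu)$, then $\|x-y\|\le(1+\eta)^2\,\dfrac{1+q^2}{1+q}\,u$.*

*Proof.* The first bound comes from (P2). For $\eta\le1/20$ it gives

$$\mu(N(x))\ge\frac u{1+\eta}-(1+\eta)^2\frac u2\ge(1-4\eta)\frac u2\ge\frac{u/2}{1+5\eta}.$$

Hence $N(x)\in U$ and $\|F(N(x))\|\le\frac12(1+\eta)^4(u/2)^2\le\frac12(1+5\eta)(u/2)^2$. Part (b) follows from (P3). □

An *orbit* is a sequence of successive Newton iterates. We write $u_n=2^{-n}u$ and $q_k=2^{-k}q$. The next two lemmas show that the distance between two orbits is eventually bounded, up to a small error, by the corresponding distance in the scalar model.

**Lemma 2.4.** *Let $0<q\le1$, let $1\le D\le J$ be integers, and let $0\le\eta\le q_J/10$. Let $\{\xi_n\}$, $\{y_n\}$ be orbits with $\xi_n\in K_\eta(u_n)$ and $y_n\in K_\eta(qu_n)$ for $0\le n\le J$. Assume that*

$$\|y_D-\xi_0\|\le(1+\eta)(1-q_D)u.\tag{2.4}$$

*(i) If $D=1$, then $\|y_J-\xi_J\|\le u_J\,(1-q+q^J+2^{J+2}\eta)$.*

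*(ii) If $n=J-6\ge0$, then $\|y_{n+6}-\xi_n\|\le u_n\,(1-q_6+4^D3^{-n}+2^{n+2}\eta)$.*

*Proof.* We join $\xi_n$ to the second orbit by a polygonal path with vertices $z_{n,k}$, and compare it with a scalar path $a_{n,k}$.

*The scalar path.* Let $\psi(a,b)=a^2+2b(1-a)$. Then

$$\psi(a',b')-\psi(a,b)=(a'-a)\big(2(a-b)+(a'-a)\big)+2(1-a')(b'-b).\tag{2.5}$$

Thus $\psi$ is order preserving on $\{0\le b\le a\le1\}$. Also $\psi(1,b)=1$, $\psi(q_k,q_{k+1})=q_k$ and $1-\psi(b,b)=(1-b)^2$. For $0\le n\le J$ and $-1\le k\le J-n$, define $a_{n,k}$ by $a_{n,-1}=1$ and

$$a_{0,k}=q_{\max\{k,D\}},\qquad a_{n+1,k}=\psi(a_{n,k},a_{n,k+1})\qquad(k\ge0).$$

Induction on $n$ shows that $a_{n,k}$ is nonincreasing in $k$ and that, for $k\ge0$,

$$0<a_{n,k}\le q_k,\qquad 1-a_{n,k}\le(1-q_J)^{2^n}.\tag{2.6}$$

*The path in $\mathbf X$.* On the same index set put $z_{n,-1}=\xi_n$ and

$$z_{0,k}=y_{\max\{k,D\}},\qquad z_{n+1,k}=\Psi_{\xi_n}(z_{n,k},z_{n,k+1})\qquad(k\ge0).$$

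Both recursions also hold for $k=-1$, by (2.1) and $\psi(1,b)=1$. Let $\Lambda_n=(1+\eta)^{3\cdot2^n-1}$, so that $\Lambda_{n+1}=(1+\eta)\Lambda_n^2$. Since $2^n\eta\le1/10$,

$$(1+\eta)\Lambda_n\le1+2^{n+2}\eta\le1.4.\tag{2.7}$$

We claim that the $z_{n,k}$ are well defined, lie in $U$, and satisfy

$$\|z_{n,k}-z_{n,k-1}\|\le\Lambda_nu_n(a_{n,k-1}-a_{n,k})\qquad(0\le k\le J-n).\tag{2.8}$$

For $n=0$, (2.8) follows from (2.4) and Lemma 2.3(a). Assume (2.8) for some $n$. Summing it and using (2.6), we get

$$\|z_{n,k}-\xi_n\|\le\Lambda_nu_n(1-a_{n,k})\le\frac{u_n}{1+\eta}\big[(1+\eta)^3(1-q_J)\big]^{2^n}<\mu(\xi_n).\tag{2.9}$$

So $z_{n,k}\in U$. Apply (2.3) with $x=\xi_n$, $(z,w)=(z_{n,k},z_{n,k+1})$ and $(z',w')=(z_{n,k-1},z_{n,k})$. By (2.5), (2.8) and (2.9), its right side is at most $\Lambda_n^2u_n^2(a_{n+1,k-1}-a_{n+1,k})$. Division by $2\mu(\xi_n)$ gives (2.8) for $n+1$.

*Distance to the second orbit.* For $k\ge0$ let $W_{n,k}=\|z_{n,k}-y_{n+k}\|/u_n$ and $b_{n,k}=q_k-a_{n,k}$. By (2.9),

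$$\|y_{n+k}-\xi_n\|\le u_n\big[\Lambda_n(1-q_k+b_{n,k})+W_{n,k}\big].\tag{2.10}$$

Use (2.1), and apply (2.3) with the same $x,z,w$ and with $(z',w')=(y_{n+k},y_{n+k+1})$. This gives

$$W_{n+1,k}\le(1+\eta)W_{n,k}\big[2\Lambda_n(a_{n,k}-a_{n,k+1})+W_{n,k}\big]+\frac{2\|\xi_n-y_{n+k}\|}{\mu(\xi_n)}W_{n,k+1}.\tag{2.11}$$

A direct computation gives

$$b_{n+1,k}=a_{n,k}b_{n,k}+2(1-a_{n,k})b_{n,k+1}.\tag{2.12}$$

(i) If $D=1$, then $W_{n,k}=b_{n,k}=0$ for $k\ge1$. Thus $b_{n+1,0}=a_{n,0}b_{n,0}$, and $b_{n,0}\le q^{n+1}/2$. We have $W_{0,0}\le\Lambda_0b_{0,0}$ and $2(a_{n,0}-a_{n,1})+b_{n,0}=a_{n,0}$. Hence (2.11) yields $W_{n,0}\le\Lambda_nb_{n,0}$ by induction. Now (2.10) gives $\|y_J-\xi_J\|\le\Lambda_Ju_J(1-q+q^{J+1})$, and (2.7) proves (i).

(ii) Let $k\ge6$, so that $10\eta\le q_k\le1/64$. By Lemma 2.3(b),

$$\|\xi_n-y_{n+k}\|\le(1+\eta)^2(1-q_k/2)u_n\le\frac{u_n}{1+\eta}\le\mu(\xi_n).$$

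Put $\Omega_{n,k}=W_{n,k}/q_k$. Whenever $\Omega_{n,k}\le2$, estimates (2.6), (2.7) and (2.11) give

$$\Omega_{n+1,k}\le5q_k\Omega_{n,k}+\Omega_{n,k+1}.\tag{2.13}$$

We have $\Omega_{0,k}=0$ for $k\ge D$, and $\Omega_{0,k}\le(1+\eta)^2(1-q_D/q_k)\le1$ for $k<D$. Induction with (2.13) gives $\Omega_{n,k}\le1+20q_k\le2$, so (2.13) always applies.

Since $5q_k\le\frac1{12}$ and $\frac1{12}+\frac14=\frac13$, a second induction gives $\Omega_{n,k}\le4^{D-k}3^{-n}$. By (2.12), the same induction gives $b_{n,k}/q_k\le4^{D-k}3^{-n}$. Insert both bounds and (2.7) into (2.10) with $k=6$. □

**Lemma 2.5.** *There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $1/4\le q\le1$ and $j\ge0$. Let $\{\xi_n\}$, $\{y_n\}$ be orbits with $\xi_n\in K_{4^{-j}}(u_n)$ and $y_n\in K_{4^{-j}}(qu_n)$ for $0\le n\le j+6$. Then*

$$\|y_j-\xi_j\|\le u_j\big(1-q+C_1e^{-c_1(1-q)j}\big).$$

*Proof.* Let $E_k(j)=\|y_{j+k}-\xi_j\|/u_j-(1-q_k)$. For $k=6,5,\dots,0$ we prove that $E_k(j)\le Ce^{-c(1-q_k)j}$, with positive constants depending only on $k$. Lemma 2.3(b) gives $E_k(j)\le4$, so at each stage we may assume that $j$ exceeds an absolute constant.

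For $k=6$, write $j=3m+i$ with $i\in\{0,1,2\}$. Take $D=2m$, $J=3m+6$ and $\eta=3\cdot16^{-m}$. For large $m$ we have $4^{-j}\le\eta\le q_J/10$, and Lemma 2.3(b) gives

$$\|y_{i+D}-\xi_i\|\le(1+64^{-m})^2\,\frac{1+q_D^2}{1-q_D^2}\,(1-q_D)u_i\le(1+\eta)(1-q_D)u_i.$$

Lemma 2.4(ii), applied to the orbits starting at index $i$, yields $E_6(j)\le(16/27)^m+12\cdot2^{-m}$.

Now let $0\le k\le5$ and assume the assertion for $k+1$. Since $1-q_{k+1}\ge1/2$, it has the form $E_{k+1}(j)\le Ce^{-cj}$ with $0<c\le1\le C$. Put

$$J=\lfloor cj/4\rfloor,\qquad i=j-J\ge j/2,\qquad \eta=2Ce^{-cj/2}\ge4^{-j}.$$

The hypotheses for $j$ imply those for $i$. Therefore $\|y_{i+k+1}-\xi_i\|\le(1+\eta)(1-q_{k+1})u_i$. For large $j$ we also have $J\ge1$ and $2^J\eta\le2Ce^{-cj/4}\le q_k/10$. Apply Lemma 2.4(i) to $\{\xi_{i+n}\}$ and $\{y_{i+k+n}\}$, with $q_k$ in place of $q$. We obtain

$$E_k(j)\le q_k^J+8Ce^{-cj/4}\le(e+8C)\,e^{-c(1-q_k)j/4}.\qquad\square$$

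Lemma 2.3 controls an orbit starting in $K_\sigma(u)$ for a number of steps of order $\ln(1/\sigma)$. If such starting points exist at every smaller scale, the control lasts longer by an unbounded factor.

**Lemma 2.6.** *There are absolute constants $\sigma_0,c_2>0$ with the following property. Let $0<\sigma\le\sigma_0$, and suppose that $K_\sigma(u)\ne\emptyset$ for all $0<u\le\bar u$. Then, for every $x\in K_\sigma(\bar u)$, the iterates $N^j(x)$ are defined and*

$$N^j(x)\in K_1(2^{-j}\bar u)\qquad\text{for }0\le j\le c_2\ln\frac1\sigma\,\ln\ln\frac1\sigma.$$

*Proof.* If $x\in K_\sigma(u)$ and $u\le\bar u$, call $(N^i(x),2^{-i}u)$ a *state* of *age* $i$ and *scale* $2^{-i}u$. Let $T=\lfloor\frac15\ln(1/\sigma)\rfloor$. By decreasing $\sigma_0$ we may take $T$ as large as needed.

Since $e^5>100$, we have $5^{2T+6}\sigma\le4^{-T}$. By Lemma 2.3(a), all states $(x,u)$ of age at most $2T+6$ are defined and satisfy $x\in K_{4^{-T}}(u)$. Let $(x,u)$ and $(y,v)$ be states with ages in $[T,2T]$ and $q=v/u\in[1/4,1]$. Lemma 2.5, applied to their orbits from $T$ steps earlier, gives

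$$\|x-y\|\le u-v+C_1u\,e^{-c_1(1-q)T}.\tag{2.14}$$

*Parameters.* Put $A=256/c_1$, $M=\lfloor T\ln T/(3A)\rfloor$ and

$$\lambda_j=T^{2/3}e^{-Aj/T},\qquad\theta_j=e^{-\lambda_j},\qquad\eta_j=\theta_{j+1}-\theta_j,\qquad\Delta_j=\frac{2\lambda_j}{c_1T}.$$

For $T\le j\le M$ we have $T^{1/3}\le\lambda_j\le T^{2/3}$. For large $T$, uniformly in these $j$, it follows that

$$\eta_j\ge\theta_j\lambda_j(1-e^{-A/T})\ge64\,\theta_j\Delta_j,\qquad\theta_{j+1}\le\tfrac14,\qquad\theta_{j-T}\le\tfrac12\theta_j,\qquad\Delta_j\ln T\le\tfrac1{10},\tag{2.15}$$

$$\max\big\{2\cdot4^{-T},\ C_1e^{-c_1T/6},\ 2C_1\theta_j^2\ln T\big\}\le\theta_j\Delta_j.\tag{2.16}$$

We prove the following statement for $T\le j\le M$.

$(\mathrm H_j)$ *All states of age at most $j$ are defined. Those with ages in $[T,j]$ satisfy*

$$\mu(x)\ge\frac u{1+\eta_j},\qquad\text{and}\qquad\|x-y\|\le(1+\eta_j)(u-v)\ \text{ whenever }\ \frac13\le\frac vu\le\frac23.$$

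Fix $j$ and assume $(\mathrm H_i)$ for $T\le i<j$. States of age $j-1$ lie in $U$, so states of age $j$ are defined. Write $\theta=\theta_j$ and $\Delta=\Delta_j$.

*Step 1: states of nearby scales.* Let $(x,u)$ have age $i\in[2T,j]$, and let $(y,v)$ have age $i-T$. Suppose that $\min\{u,v\}=(1-\Delta)\max\{u,v\}$. We claim that

$$\|x-y\|\le|u-v|+\max\{u,v\}\,(4\theta_i\Delta+2C_1\theta^2).\tag{2.17}$$

For $i=2T$, (2.14) gives $\|x-y\|/\max\{u,v\}\le\Delta+C_1\theta^2$. Every later pair arises from such a pair by Newton steps, so we estimate the effect of one step.

Let $i<j$. The states $(x,u)$, $(y,v)$ and $(N(y),v/2)$ have ages in $[T,i]$, and $v/(2u)\in[1/3,2/3]$. Moreover,

$$N(y)-N(x)=F'(x)^{-1}\big[B(x,N(y))-B(y,N(y))\big].$$

Hence (2.2) and $(\mathrm H_i)$ give

$$\|N(x)-N(y)\|\le\frac{(1+\eta_i)^2}{2u}\Big[\Big(u-\frac v2\Big)+\frac v2\Big]\|x-y\|=\frac{(1+\eta_i)^2}2\|x-y\|.$$

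The scales are halved, so $\|x-y\|/\max\{u,v\}$ grows by at most the factor $(1+\eta_i)^2$. Since $\prod_{l=2T}^{i-1}(1+\eta_l)^2\le e^{2\theta_i}\le1+4\theta_i\le2$, estimate (2.17) follows.

*Step 2: passage to young states.* Let $(x,u)$ have age $i\in[T,j]$. Let $P$ be the least nonnegative integer with $i-PT\le2T$. Then $P\le\ln T$, so $(1-\Delta)^P\ge9/10$.

Fix a sign. For $l=1,\dots,P$ choose a state of age $i-lT$ and scale $(1-\Delta)^{\mp l}u$. This scale is at most $2^lu\le2^{-(i-lT)}\bar u$, so such a state exists by the hypothesis of the lemma. Add (2.17) along this chain. By (2.15) and (2.16), the error terms total at most

$$\tfrac{10}9\,u\,(8\theta\Delta+2C_1\theta^2\ln T)\le10\,\theta\Delta u.$$

We obtain states $(x^\pm,u^\pm)$ with ages in $[T,2T]$ such that

$$\tfrac9{10}u\le u^-\le u\le u^+\le\tfrac{10}9u,\qquad\|x-x^\pm\|\le|u-u^\pm|+10\,\theta\Delta u.\tag{2.18}$$

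*Step 3: proof of $(\mathrm H_j)$.* By (2.15), (2.16) and (2.18),

$$\mu(x)\ge(1-4^{-T})u^+-\|x-x^+\|\ge(1-11\theta\Delta)u\ge\frac u{1+\eta_j}.$$

Next let $(y,v)$ be another state with age in $[T,j]$ and $1/3\le v/u\le2/3$. Then $1/3\le v^+/u^-\le5/6$. Pass from $x$ to $y$ through $x^-$ and $y^+$, using (2.14) for the middle pair. We get

$$\|x-y\|\le u-v+u\,(20\theta\Delta+C_1e^{-c_1T/6})\le(1+63\theta\Delta)(u-v).$$

By (2.15), this proves $(\mathrm H_j)$.

Finally, let $x\in K_\sigma(\bar u)$, $T<j\le M$ and $u=2^{-j}\bar u$. By $(\mathrm H_j)$ we have $\mu(N^j(x))\ge u/2$ and $\|N^j(x)-N^{j-1}(x)\|\le\frac54u$. Thus $\|F(N^j(x))\|\le u^2$, so $N^j(x)\in K_1(u)$. The case $j\le T$ was settled at the start. The lemma follows because $M\ge c_2\ln(1/\sigma)\ln\ln(1/\sigma)$ for an absolute $c_2>0$. □

We now connect these lemmas with conditions at the initial point.

**Definition 2.7.** A *critical majorant* is a function $f\in C^3[0,R]$ with $f'(0)\ge-1$, $f(R)=f'(R)=0$, $f''>0$ and $f'''\ge0$. Given $0<\delta<f(0)$ and $0<\kappa\le1$, we consider differentiable operators $F:U(x_0,R)\to\mathbf X$ such that

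- (M1) $\|F(x_0)\|\le f(0)-\delta$;
- (M2) $\|F'(x)-I\|\le1+f'(\|x-x_0\|)$ for $x\in U(x_0,R)$;
- (M3) $\|F'(x)-F'(y)\|\le(1+\kappa)f''(r)\|x-y\|$ for $x,y\in\overline U(x_0,r)$, $0<r<R$.

We translate so that $x_0=0$. The function $g=-f'$ is decreasing and concave. Put $\mu(x)=g(\|x\|)$ on $U=U(0,R)$, and $\mu=0$ elsewhere. Let $L=(1+\kappa)f''(R)$, and define $\rho\in(0,R)$ by $f(\rho)=\delta$. We shall use the inequality

$$f(t)=\int_t^Rg\le\frac1{f''(t)}\int_t^Rgf''=\frac{g(t)^2}{2f''(t)}.\tag{2.19}$$

Let $\tau_0=0$ and $\tau_{n+1}=\tau_n+f(\tau_n)/g(\tau_n)$. Then

$$R-\tau_{n+1}=\int_{\tau_n}^R(R-s)f''(s)\,ds\Big/\int_{\tau_n}^Rf''(s)\,ds.$$

Since $f''$ is nondecreasing, this gives

$$\frac{f''(0)}{2f''(R)}(R-\tau_n)\le R-\tau_{n+1}\le\frac12(R-\tau_n).\tag{2.20}$$

The next lemma uses standard majorant arguments, compare [9, 13, 14].

**Lemma 2.8.** *Assume (M1)–(M3).*

*(a) $F$ is normalized with respect to the norm $L\|\cdot\|$.*

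*(b) For each $t\in[0,R)$ there is a point $y$ with $\|y\|\le t$ and $\|F(y)\|\le f(t)$. Moreover, $F$ has exactly one zero $x^\star$ in $U$, and $\|x^\star\|\le\rho$.*

*(c) There is $C_2\ge2$, depending only on $f$, such that whenever $\kappa_n:=C_2^n\kappa\le1/2$, the iterate $x_n$ is defined and*

$$\|x_n\|\le\tau_n+\kappa_n(R-\tau_n),\qquad\mu(x_n)\ge(1-\kappa_n)g(\tau_n),\qquad\|F(x_n)\|\le(1+\kappa_n)f(\tau_n).$$

*Proof.* (a) The function $\mu$ is $f''(R)$-Lipschitz in the original norm, and (M3) gives (P1). By (M2), $\|I-F'(x)\|\le1-\mu(x)$, so the Banach lemma gives (P2). Since $\mu$ is concave on $U$, the mean value inequality gives

$$\|(x-y)-(F(x)-F(y))\|\le\Big(1-\frac{\mu(x)+\mu(y)}2\Big)\|x-y\|.$$

This implies (P3).

(b) Let $\varphi$ be $f$ or $f-\delta$, and let $\tau$ be its zero, that is, $R$ or $\rho$. Suppose that $t<\tau$, $\|y\|\le t$ and $\|F(y)\|\le\varphi(t)$. For $0\le h\le1$ put $y'=y-hF(y)$ and $t'=t+h\varphi(t)$. The function $t+\varphi(t)$ is strictly increasing, so $\|y'\|\le t'<\tau$. The mean value inequality for $I-F$ gives

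$$\|F(y')\|\le(1-h)\varphi(t)+\int_t^{t'}(1+f')=\varphi(t').$$

Start at $(y,t)=(0,0)$ and iterate with $h=1$. The values of $t$ increase to $\tau$. For $\varphi=f$, a last step with suitable $h$ reaches any prescribed $t<R$. For $\varphi=f-\delta$, the increments of $y$ are bounded by those of $t$, so the points converge to a zero in $\overline U(0,\rho)$. Uniqueness follows from (P3).

(c) The second inequality follows from the first by concavity of $g$. All three hold for $n=0$. Assume them for $n$, and let $\kappa_{n+1}\le1/2$. Then $\|x_{n+1}-x_n\|\le(1+4\kappa_n)(\tau_{n+1}-\tau_n)$. Hence, for $0\le s\le1$,

$$\|x_n+s(x_{n+1}-x_n)\|\le\tau_n+s(\tau_{n+1}-\tau_n)+5\kappa_n(R-\tau_n).$$

By (2.20), the first inequality holds for $n+1$ if $C_2\ge10f''(R)/f''(0)$.

Applying (M3) on fine partitions of a segment, as in [14], we obtain

$$\|F(y)-B(x,y)\|\le\|y-x\|^2\int_0^1(1-s)\,(1+\kappa)f''(\|x+s(y-x)\|)\,ds.\tag{2.21}$$

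The function $f''$ is nondecreasing, Lipschitz and bounded away from zero. Comparing (2.21) with Taylor's formula for $f$ therefore gives

$$\|F(x_{n+1})\|\le(1+\kappa)(1+4\kappa_n)^2(1+C\kappa_n)f(\tau_{n+1}),$$

where $C$ depends only on $f$. This is at most $(1+\kappa_{n+1})f(\tau_{n+1})$ if $C_2$ is large enough. □

We can now prove the main result.

**Theorem 2.9.** *There are absolute constants $\varepsilon_0\in(0,1/10]$ and $c,C>0$ with the following property. Let $\mathbf X$, $\mathbf Y$ be any Banach spaces, and suppose that*

*(a) $F:U(x_0,r_0)\to\mathbf Y$ is Fréchet-differentiable, $F'(x_0)$ is invertible, and (1.3)–(1.5) hold;*

*(b) $\gamma_0\le\gamma\le(1+\varepsilon)\gamma_0$ for some $0<\varepsilon\le\varepsilon_0$;*

*(c) $\delta:=3-2\sqrt2-\gamma_0\beta\ \ge\ \varepsilon^{\,c\ln\ln(1/\varepsilon)}$.*

*Then the Newton sequence (1.2) is well defined, stays in $U(x_0,r_0)$ and converges to a solution $x^\star\in\overline U(x_0,\rho)$, with $\rho$ given by (1.6). This is the only solution in $U(x_0,r_0)$. Moreover,*

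$$\|x_n-x^\star\|\le\frac C{\gamma_0}\,2^{-n}\exp\Big(-\frac{2^n\sqrt\delta}C\Big)\qquad\text{for all }n\ge0,\tag{2.22}$$

$$\|x_{n+1}-x^\star\|\le\frac{C\gamma_0}{\sqrt\delta}\,\|x_n-x^\star\|^2\qquad\text{whenever }4^n\delta\ge C.\tag{2.23}$$

*Proof.* Replace $F$ by $F'(x_0)^{-1}F$, translate $x_0$ to $0$, and multiply the norm by $\gamma_0$. This reduces us to $\gamma_0=1$. Let $R=1-1/\sqrt2$ and

$$f(t)=\alpha^\star-t+\frac{t^2}{1-t}=\frac{2(R-t)^2}{1-t}.\tag{2.24}$$

This is a critical majorant, and $g$ and $\rho$ agree with their definitions in Section 1. Conditions (M1) and (M2) are (1.3) and (1.4). For $r\le R$ and $\varepsilon\le1/10$,

$$\ell(r)\le(1+\varepsilon)(1-\varepsilon/2)^{-3}f''(r)\le(1+3\varepsilon)f''(r).\tag{2.25}$$

So (M3) holds with $\kappa=3\varepsilon$. From now on we use only (M1)–(M3). We take $\kappa$ small, and all constants depend only on $f$. The sets $K_\eta(u)$ refer to the norm $L\|\cdot\|$.

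*The first steps.* Let $n_0=\lfloor\ln(1/\kappa)/(2\ln C_2)\rfloor$ and $\bar u=g(\tau_{n_0})$. Then $\kappa_{n_0}\le\sqrt\kappa$, and $\bar u\le C2^{-n_0}$ by (2.20). If $u=g(t)$, then $R-t\le u/f''(0)$, so (2.19) gives

$$Lf(t)\le\big(1+C(\kappa+u)\big)u^2/2.$$

For small $\kappa$, both $\kappa_{n_0}$ and $\bar u$ are bounded by a fixed positive power of $\kappa$. By Lemma 2.8(b) and (c), there is therefore $c_3>0$ such that, with $\sigma=\kappa^{c_3}$,

$$x_{n_0}\in K_\sigma(\bar u),\qquad K_\sigma(u)\ne\emptyset\quad\text{for }0<u\le\bar u.$$

*The intermediate steps.* Let $M=\lfloor c_2\ln(1/\sigma)\ln\ln(1/\sigma)\rfloor$. By Lemma 2.6, $x_{n_0+j}\in K_1(2^{-j}\bar u)$ for $0\le j\le M$. Together with Lemma 2.8(c) and (2.20), this shows that

$$x_n\in U,\qquad\|F(x_n)\|\le C4^{-n},\qquad\frac{\|F(x_n)\|}{\mu(x_n)}\le C2^{-n}\qquad(0\le n\le n_0+M).$$

Put $\nu=\sqrt{2f''(0)\delta}$. By (2.19), $\mu(x^\star)\ge g(\rho)\ge\nu$. Let $h_n=L\|x_n-x^\star\|/\nu$. Applying (P3) to $x_n$ and $x^\star$, we obtain

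$$\|x_n-x^\star\|\le C2^{-n},\qquad h_n\le C_34^{-n}/\delta\qquad(0\le n\le n_0+M),\tag{2.26}$$

where we may take $C_3\ge f(0)$.

*The final steps.* Let $m$ be the least integer with $C_34^{-m}\le\delta/2$. Then $m\ge1$, and $2^m\sqrt\delta$ lies between two positive constants. The number $M$ is at least a constant multiple of $\ln(1/\kappa)\ln\ln(1/\kappa)$. Hence hypothesis (c), with $c$ and $\varepsilon_0$ small enough, implies $\delta\ge2C_34^{-M}$. Thus $m\le M$ and $h_m\le1/2$.

If $h_n\le1/2$, then $\mu(x_n)\ge\nu/2$, so $x_n\in U$. Since

$$x_{n+1}-x^\star=F'(x_n)^{-1}\big[F(x^\star)-B(x_n,x^\star)\big],$$

we get $h_{n+1}\le h_n^2$. This proves that the sequence is well defined and converges, and it proves (2.23).

For $n=m+k$ with $k\ge0$, we conclude that

$$\|x_n-x^\star\|\le C2^{-m}2^{-2^k}\le C2^{-n}2^{-2^{k-1}}.$$

Since $2^k$ is comparable to $2^n\sqrt\delta$, this is (2.22) for $n\ge m$. For $n<m$ the number $2^n\sqrt\delta$ is bounded, and (2.22) follows from (2.26). □

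**Remark 2.10.** (a) The constant $\alpha^\star$ cannot be increased. If $\gamma_0\beta>\alpha^\star$, the real function $\beta-t+\gamma_0t^2/(1-\gamma_0t)$ satisfies (1.3)–(1.5) at $x_0=0$. By (2.24), it has no zero in $(-r_0,r_0)$.

(b) Let $\alpha(\varepsilon)$ be the supremum of the numbers $\alpha$ for which (1.3)–(1.5), $\gamma\le(1+\varepsilon)\gamma_0$ and $\gamma_0\beta\le\alpha$ force convergence to a solution in all Banach spaces. Part (a) and Theorem 2.9 give

$$0\le\alpha^\star-\alpha(\varepsilon)=O(\varepsilon^p)\quad\text{as }\varepsilon\to0,\quad\text{for every }p>0.$$

So the right side of (1.8) agrees with the optimal threshold to every order in $\varepsilon$. We do not claim that the margin in (1.8) is itself the smallest possible.

The next result shows that Theorem 1.1 loses a first-order term.

**Proposition 2.11.** *If $\gamma=(1+\varepsilon)\gamma_0$ with $\varepsilon\ge0$ and (1.7) holds, then $\alpha^\star-\gamma_0\beta>(\gamma_0\beta)^4\varepsilon$ and $\rho\le s^\star$.*

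*Proof.* Take $\gamma_0=1$. Let $\delta=\alpha^\star-\beta$ and $\varphi=f-\delta$, with $f$ from (2.24). For $n\ge1$ put $V_n=g(s_n)(s_{n+1}-s_n)$ and

$$Q_n=\varphi(s_{n+1})-\varphi(s_n)+V_n=\frac{(s_{n+1}-s_n)^2}{(1-s_n)^2(1-s_{n+1})}.$$

Then $V_1=\varphi(s_1)$ and $V_{n+1}\ge(1+\varepsilon)Q_n$. Therefore

$$V_{n+1}-\varphi(s_{n+1})\ge V_n-\varphi(s_n)+\varepsilon Q_n.$$

Since $V_n\to0$, we obtain $\delta-f(s^\star)\ge\varepsilon Q_1\ge\varepsilon\beta^4$. Both assertions follow because $f$ is positive and decreasing on $[0,r_0)$. □

For an arbitrary ratio $\gamma/\gamma_0$, the known location of $x^\star$ gives an elementary refinement of Theorem 1.1.

**Proposition 2.12.** *Assume (1.3)–(1.5), $\gamma_0\beta<\alpha^\star$ and $\rho<\bar r$. Define $t_1=\beta$, $d_1=s_2-s_1$, $e_1=\rho-\beta$ and*

$$e_{n+1}=\frac{\Gamma(t_n,\rho)e_n^2}{g(t_n)},\qquad t_{n+1}=\min\{t_n+d_n,\ \rho+e_{n+1}\},\qquad d_{n+1}=\frac{\Gamma(t_n,t_{n+1})d_n^2}{g(t_{n+1})}.$$

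*Suppose that $t_n<\bar r$ for all $n$, and that $d_n\to0$ or $e_n\to0$. Then $\{x_n\}$ is well defined and converges to a solution $x^\star\in\overline U(x_0,\rho)$. For $n\ge1$,*

$$\|x_n-x_0\|\le t_n,\qquad\|x_{n+1}-x_n\|\le d_n,\qquad\|x_n-x^\star\|\le e_n.$$

*Condition (1.7) implies all the scalar hypotheses above, and then $t_n\le s_n$ and $d_n\le s_{n+1}-s_n$.*

*Proof.* Normalize as in Theorem 2.9. The proofs of (P2), (P3) and Lemma 2.8(b) use only (M1) and (M2). The first step of the construction of $x^\star$ in that lemma produces $(x_1,\beta)$. Hence $\|x_1-x^\star\|\le\rho-\beta$ and $\|F(x_1)\|\le\beta^2/(1-\beta)$, which gives the estimates for $n=1$.

Estimate (2.21), with $\ell$ in place of $(1+\kappa)f''$, gives $\|F(y)-B(x,y)\|\le\Gamma(r,t)\|y-x\|^2$ for $\|x\|\le r<\bar r$ and $\|y\|\le t<\bar r$. Applying this to $(x_n,x^\star)$ and then to $(x_n,x_{n+1})$ proves the estimates by induction.

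If $e_n\to0$, convergence is immediate. If $d_n\to0$, then $\|F(x_n)\|\le2d_n\to0$, and (P3) gives $x_n\to x^\star$. The last assertion follows from Proposition 2.11 and induction, since $\Gamma$ and $1/g$ are increasing. □

The main argument applies to other majorants as well.

**Theorem 2.13.** *For every critical majorant $f$ there are $\kappa_0\in(0,1/10]$ and $c>0$, depending only on $f$, with the following property. Suppose that (M1)–(M3) hold in a Banach space, with $0<\kappa\le\kappa_0$ and $\delta\ge\kappa^{\,c\ln\ln(1/\kappa)}$. Then Newton's method started at $x_0$ stays in $U(x_0,R)$ and converges quadratically to the only zero of $F$ in that ball.*

*Proof.* After (2.25), the proof of Theorem 2.9 uses only (M1)–(M3) and the lower bound on $\delta$. □

**Remark 2.14.** Take $f(t)=(1-t)^2/2$. This covers the Kantorovich setting, in which $F'(x_0)^{-1}F'$ has center-Lipschitz constant $L_0$ and Lipschitz constant $L_1=(1+\varepsilon)L_0$ on $U(x_0,1/L_0)$. For sufficiently small $\varepsilon>0$, Theorem 2.13 gives convergence when

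$$L_0\beta\le\tfrac12-\varepsilon^{\,c\ln\ln(1/\varepsilon)}.$$

The criterion $\big(4L_0+\sqrt{L_0L_1}+\sqrt{L_0L_1+8L_0^2}\big)\beta\le4$ of [3] requires $L_0\beta\le\frac12-\frac\varepsilon{24}+O(\varepsilon^2)$.

## 3. Numerical example

**Example 3.1.** Let $\mathbf X=\mathbf Y=\mathbb R^2$ with the maximum norm, and let $x_0=0$. For $0<\varepsilon\le1$ put $\omega=100/\varepsilon$ and

$$\phi(t)=\frac{t^2}{1-t},\qquad\chi(t)=\phi(|t|)-\frac{2\varepsilon}\omega\int_0^{|t|}(1-\cos\omega s)\,ds.$$

Define

$$F(\zeta_1,\zeta_2)=\big(\zeta_1-\beta-\chi(\zeta_2),\ \zeta_2-\beta-\phi(\zeta_1)\big).$$

We have $\chi''(t)=\phi''(|t|)-2\varepsilon\sin\omega|t|$. Hence $0\le\chi''(t)\le(1+\varepsilon)\phi''(|t|)$ and $|\chi'(t)|\le\phi'(|t|)$. So (1.3)–(1.5) hold with $\gamma_0=1$ and $\gamma=1+\varepsilon$.

(a) Fix any $p>1$ and take $\beta=\alpha^\star-\varepsilon^p$. Theorem 2.9 gives convergence for all sufficiently small $\varepsilon$.

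The earlier criteria fail even with the best choice of $\gamma$. At points $t\in(0,r_0)$ with $\sin\omega t=-1$ we have $\chi''(t)\ge(1+\varepsilon/3)\phi''(t)$. By (2.25), every admissible $\gamma$ is then at least $1+\varepsilon/9$ when $\varepsilon$ is small. Thus Wang's condition $\gamma\beta\le\alpha^\star$ fails for small $\varepsilon$. By Proposition 2.11, so does (1.7).

(b) Take $\varepsilon=1$ and $\beta=0.15$, with $\gamma_0=1$ and $\gamma=2$. Then $\rho=0.2$ and $\bar r=r_0=0.29289\ldots$, while $\gamma\beta=0.3>\alpha^\star$. This ratio is outside the range of Theorem 2.9, so we use Proposition 2.12.

**Table 1.** The sequence of Theorem 1.1 and the bounds of Proposition 2.12 (rounded).

| $n$ | $s_n$ | $t_n$ | $e_n$ |
|---|---|---|---|
| 1 | 0.1500 | 0.1500 | $5.00\times10^{-2}$ |
| 2 | 0.1930 | 0.1930 | $2.76\times10^{-2}$ |
| 3 | 0.2194 | 0.2145 | $1.45\times10^{-2}$ |
| 4 | 0.2378 | 0.2057 | $5.67\times10^{-3}$ |
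| 5 | 0.2525 | 0.2007 | $7.46\times10^{-4}$ |
| 6 | 0.2676 | 0.2000 | $1.19\times10^{-5}$ |
| 7 | 0.2972 | 0.2000 | $3.01\times10^{-9}$ |

Since $s_7>r_0$, Theorem 1.1 does not apply with these constants. On the other hand, $e_n\le0.01$ implies $t_n\le0.21$ and $e_{n+1}\le25e_n^2$. This holds from $n=4$ on, so Proposition 2.12 gives convergence.

**Conclusions.** Under the operator hypotheses of [4], and for $\gamma/\gamma_0$ sufficiently close to one, $\gamma_0$ can replace $\gamma$ in Wang's criterion up to a margin smaller than every power of $\gamma/\gamma_0-1$. This holds in every Banach space, and the analogous statement holds in the Kantorovich setting. Usable numerical values of the constants and the exact size of the optimal margin are not determined here.
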